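# Without Bellman Completeness, Transfer in Online RL Pays for an Amplified Task Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning on a target task, given logged trajectories from a source task, a known transition density ratio, and a reward shift that lies in an RKHS. Chen, Zhang, Chai and Yan (2026) bound the regret in terms of the complexity of the shift, assuming that target Bellman backups stay in the model class. We determine what remains of this guarantee when the class contains only the action values of target policies.

Let $C$ be the coverage constant, $H\chi$ the KL divergence allowed between the two dynamics over an episode, and $n$ the number of source trajectories. A $k$-dimensional part of the shift can be amplified by $(C/k)^{m/2}$, where $m=\lceil H\chi/\log n\rceil$. For sufficiently large logs, and away from the jumps of $m$, we prove that this amplification determines the minimax regret, up to logarithms and a polynomial in $H$. The regret exponent is therefore a staircase in the source size, and it can stay above the Bellman-complete exponent even with unlimited data. If only the optimal action values are realizable, a one-dimensional shift can force linear regret.

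## 1 Introduction

An agent that starts a new task often holds logs from a related one, and one hopes that it needs to explore only what has changed. Chen et al. (2026) give this hope a precise form. They re-weight source transitions by the density ratio, so that source and target backups differ only by the reward shift. With enough source data, their regret bound depends on the complexity of the shift and not on that of the target.

Their analysis assumes that target Bellman backups lie in the model class. This *completeness* condition restricts the backups of functions that are not the value of any policy. The natural relaxation is *all-policy realizability*, which asks only that each $Q^\pi$ lie in the class. For a single task, the relaxation is known to preserve polynomial sample complexity, both online and from logged trajectories. We ask whether it also preserves the benefit of transfer.

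We show that it preserves part of the benefit, and we identify that part. With $n$ source trajectories, importance weights can follow the target dynamics for about $(\log n)/\chi$ steps. The learner must then extrapolate through the model class, and each extrapolation enlarges the unknown shift. After $m$ extrapolations, the dimension left to explore in $N$ episodes is

$$
d_m=\max\{k\le D:\ k^{m+2}\le N\,C^m\,\tau(k)\}.
$$

Here $D$ is the ambient dimension and $\tau$ describes the spectral decay of the shift. The minimax regret is of order $d_m\sqrt N$, and completeness corresponds to $m=0$.

**Contributions.**

(i) *Lower bound:* No learner avoids the amplification, even with an exact ratio and a single decision per episode (Theorem 4.2(a)).

(ii) *Algorithmic:* The lower bound is attained in general MDPs. An identity between any two models that explain the logs reduces exploration to a linear bandit in the shift parameter (Lemma 3.1, Theorem 4.2(b)).

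(iii) *Conceptual:* All-policy realizability cannot be weakened further to realizability of $Q^\star$. Regret can then be linear for a shift of rank one (Proposition 4.4).

### 1.1 Related Work and Our Distinction

**Transfer under task shift.** The closest work is Chen et al. (2026), whose re-weighting has an offline precursor in Chai et al. (2025). Lower bounds for online learning with shifted logs are known for tabular MDPs (Qu et al., 2025; Wu et al., 2026) and linear mixture MDPs (Zhang and Sinclair, 2026). They rest on an unknown change of dynamics. Li and Zhang (2026) prove hardness when only a pretrained value function is supplied. In our setting the ratio is known exactly and the full logs are available.

**All-policy realizability.** Weisz et al. (2023) obtain polynomial online sample complexity by skipping states where actions do not matter. Lemma 2.6 is a qualitative form of their observation. Tkachuk et al. (2024) treat logged trajectories by following the logging policy at skipped states, a device we also use. Zheng (2026) gives a computationally efficient offline method. These works use trajectories and rewards of the target itself, and their bounds grow polynomially with $D$. We know of no earlier regret bound in terms of the task shift under this assumption.

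**Error amplification and multi-step returns.** Linear extrapolation inflates errors (Du et al., 2020; Lattimore et al., 2020), and the inflation can compound across stages (Wang et al., 2021). Our lower bound uses this mechanism, with extra stages inserted to defeat trajectory data, in the spirit of Jia et al. (2024). Multi-step weights (Precup et al., 2000), splitting the horizon into blocks (Kane et al., 2022), and the KL threshold for importance sampling (Chatterjee and Diaconis, 2018) are established tools. Our contribution is the trade-off between the size of the amplification and the number of directions that undergo it, and the regret that this trade-off determines.

## 2 Transferability without Bellman Completeness

### 2.1 Problem Setup

The target $\mathcal M^{(0)}$ and the source $\mathcal M^{(1)}$ are undiscounted MDPs with horizon $H\ge2$. They share an initial state $s_1$, finite state sets $\mathcal S_h$ and a finite action set. No bound depends on the sizes of these sets. We write $x=(s,a)$.

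Rewards take values in $\{-1,0,1\}$, have means $R^{(0)}_h(x)$ and $R^{(1)}_h(x)$, and are independent of the next state given $x$. Rewards in $[-1,1]$ reduce to this case by unbiased rounding. Policies are Markov and may be randomized, and $f_h(s,\pi)=\sum_a\pi_h(a\mid s)f_h(s,a)$.

The learner receives $n$ independent source trajectories from a known logging policy $\bar\pi$. It then plays policies $\pi_1,\dots,\pi_N$ on the target. Its regret is $\mathbb E\sum_i(J^\star-J(\pi_i))$, where $J$ is the expected target return and $J^\star=\max_\pi J(\pi)$. The sampling ratio of Chen et al. is $\kappa=n/N$.

**Assumption 2.1 (Known ratio).** For known functions $\omega_h\le2$, we have $P^{(0)}_h(s'\mid x)=\omega_h(s'\mid x)P^{(1)}_h(s'\mid x)$. Moreover, $\mathrm{KL}\big(P^{(0)}_h(\cdot\mid x)\,\|\,P^{(1)}_h(\cdot\mid x)\big)\le\chi$ for all $h,x$.

**Assumption 2.2 (All-policy realizability).** Known linear spaces $\mathcal K_h$ of dimension at most $D$ contain the target action values $Q^\pi_h$ of every policy.

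**Assumption 2.3 (Source coverage).** Let $\mu_h$ be the law of $x_h$ in the logs. Then $\|f\|_\infty^2\le C\,\mathbb E_{\mu_h}f^2$ for all $f\in\mathcal K_h$.

This is the population form of the coverage condition of Chen et al. For a vector-valued function $\psi$, define the Kolmogorov width

$$
w_j(\psi)=\min_{\dim U\le j}\ \max_x\ \operatorname{dist}(\psi(x),U),
$$

where $U$ ranges over linear subspaces.

**Assumption 2.4 (RKHS shift).** For known feature maps $\tilde\phi_h$, we have $R^{(0)}_h-R^{(1)}_h=\langle\tilde\phi_h,\vartheta^\star_h\rangle$ with $\|\vartheta^\star_h\|\le1$. Moreover, $w_{k-1}(\tilde\phi_h)^2\le\tau(k)$ for all $k\ge1$.

We place the $\tilde\phi_h$ in orthogonal components of one Euclidean space and write $\vartheta^\star=(\vartheta^\star_h)_h$. Throughout, $2\le D\le C$, $C\ge8$ and $0\le\chi\le\log2$. The function $\tau\ge0$ is nonincreasing, with $1/N\le\tau(1)\le1$. Let $\mathfrak R$ be the minimax regret over all instances satisfying Assumptions 2.1–2.4.

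We call an instance *complete* if, in addition, $R^{(0)}_h+P^{(0)}_hV\in\mathcal K_h$ for every $V$, and the coordinates of $\tilde\phi_h$ lie in $\mathcal K_h$.

### 2.2 Why a Small Shift Need Not Stay Small

Take $H=2$ and identical dynamics. The logged action pays nothing and leads to a state with mean reward $0$ in the source and $\delta$ in the target. A second action, which is never logged, pays an immediate reward and nothing afterwards. Its one-dimensional feature is $\sqrt C$ times that of the logged action, as coverage permits.

Realizability forces the second action to be worth $\sqrt C\delta$. Its reward can be the same in both tasks, so the shift has size only $\delta$, yet the logs say nothing about that reward. Completeness excludes this example, because it requires the immediate reward to extrapolate as well.

### 2.3 Amplification by One Projection

The full factor $\sqrt C$ cannot occur in many directions at once. Let $\Pi_h$ be the $L^2(\mu_h)$ projection onto $\mathcal K_h$, applied coordinatewise. By coverage, the projected function is uniquely defined at every $x$.

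**Lemma 2.5.** For all $\psi$, $j\ge0$ and $k\ge1$, we have $w_{j+k}(\Pi_h\psi)\le\sqrt{C/k}\;w_j(\psi)$.

### 2.4 Transferability via Active States

Let $\mathcal M=(P,R)$ be any MDP on our spaces. Given state functions $g=(g_h)$, define the corrected values of the logging policy by

$$
F^{\mathcal M}_H[g]=R_H,\qquad
F^{\mathcal M}_h[g]=R_h+P_h\big(F^{\mathcal M}_{h+1}[g](\cdot,\bar\pi)+g_{h+1}\big). \tag{1}
$$

Corrections of this kind go back to Robins (2004). Call $s\in\mathcal S_h$ *active in $\mathcal M$* if $Q^{\mathcal M,\pi}_h(s,\cdot)$ is nonconstant for some $\pi$.

**Lemma 2.6.** If $\mathcal M$ satisfies Assumption 2.2 and $g$ is supported on its active states, then $F^{\mathcal M}_h[g]\in\mathcal K_h$ for all $h$.

Which states are active depends on the unknown shift, so the logs need not reveal them. The algorithm below avoids having to identify them.

## 3 Block-Aligned Learning: Algorithmic Framework

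**Notation.** Fix $1\le m\le H$. Split the stages into $m$ consecutive nonempty blocks of length at most $\lceil H/m\rceil$. Let $h^+\le H+1$ be the first stage after the block containing $h$. Set $\zeta=1/(8H^2N)$ and $\omega_H=1$. The truncation level $W$ and the regularizer $\lambda$ are specified in Appendix C.

### 3.1 Block Updates with Re-Weighted Targets

**Stage I (Source-based alignment).** On each source trajectory, put

$$
\rho_h=\prod_{t=h}^{h^+-1}\omega_t(s_{t+1}\mid x_t),\qquad \bar\rho_h=\rho_h\mathbf 1\{\rho_h\le W\}.
$$

Let $\widehat\Pi_h[Y]$ be the least-squares fit in $\mathcal K_h$ of a label $Y$ on $x_h$, using a pseudo-inverse if necessary. For scalar or vector labels $y_t=y_t(x_t,r_t,s_{t+1})$, set $\widehat T_{H+1}[y]=0$ and

$$
\widehat T_h[y]=\widehat\Pi_h\Big[\bar\rho_h\Big(\sum_{t=h}^{h^+-1}y_t+\widehat T_{h^+}[y](x_{h^+})\Big)\Big]. \tag{2}
$$

This map is linear in $y$. Taking $y_t=\tilde\phi_t(x_t)$ gives the *amplified features* $\psi_h=\widehat T_h[\tilde\phi]$.

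We next define the models that explain the logs. Let $\mathcal N_h$ be a sup-norm $\zeta$-net of $\{f\in\mathcal K_h:\|f\|_\infty\le H\}$, contained in that set and of size at most $(3H/\zeta)^D$. For $f\in\prod_h\mathcal N_h$, define a policy $\pi^f$ as follows. It is greedy for $f_h$, with fixed tie-breaking, at states where $\max_af_h-\min_af_h>2\zeta$. It follows $\bar\pi$ elsewhere.

Write $\partial^\pi f(s)=f(s,\pi)-f(s,\bar\pi)$. Let $\mathcal G$ be the finite set of corrections

$$
g_h=\partial^{\pi^f}f'_h\cdot\mathbf 1\{|\partial^{\pi^f}f'_h|>2\zeta\},\qquad f,f'\in\textstyle\prod_h\mathcal N_h, \tag{3}
$$

with $g_{H+1}=0$. Define labels $y^{\vartheta,g}_t=r_t+\langle\tilde\phi_t(x_t),\vartheta\rangle+g_{t+1}(s_{t+1})$.

A pair $(\mathcal M,\vartheta)$ is *consistent* if $\mathcal M$ has mean rewards in $[-1,1]$, satisfies Assumption 2.2, and obeys

$$
\max_h\big\|\widehat T_h[y^{\vartheta,g}]-F^{\mathcal M}_h[g]\big\|_\infty\le\zeta \tag{4}
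$$

for every $g\in\mathcal G$ supported on the active states of $\mathcal M$.

**Stage II (Target-based correction).** For such an $\mathcal M$, choose $f_h\in\mathcal N_h$ within $\zeta$ of its optimal action values. Put $\pi_{\mathcal M}=\pi^f$ and

$$
X_{\mathcal M}=\psi_1(s_1,\pi_{\mathcal M})+\sum_{h=2}^H\mathbb E^{\mathcal M,\pi_{\mathcal M}}\big[\partial^{\pi_{\mathcal M}}\psi_h(s_h)\big].
$$

The expectation is taken in the candidate model, so the learner can compute $X_{\mathcal M}$.

**Lemma 3.1 (Two-model identity).** If $(\mathcal M,\vartheta)$ and $(\mathcal M^{(0)},\vartheta^\star)$ are both consistent, then

$$
\big|J_{\mathcal M}(\pi_{\mathcal M})-J(\pi_{\mathcal M})-\langle X_{\mathcal M},\vartheta-\vartheta^\star\rangle\big|\le 1/N .
$$

The two models may have very different transitions. The error in the predicted return is nevertheless, up to $1/N$, a known linear function of the error in the shift parameter.

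### 3.2 Exploration and Algorithm Summary

By Lemma 3.1, each target return is a linear measurement of $\vartheta^\star$. We explore by optimism.

**Algorithm 1.** Compute $\psi$ and the set of consistent pairs from the logs. For $i=1,\dots,N$:

1. Set $\Lambda_i=\lambda I+\sum_{j<i}X_jX_j^\top$, $\ \hat\vartheta_i=\Lambda_i^{-1}\sum_{j<i}X_jZ_j$, and
$$b_i=H\sqrt{\log\det(\Lambda_i/\lambda)+2\log N}+\sqrt{\lambda H}+1.$$
2. Among consistent pairs with $\|\vartheta-\hat\vartheta_i\|_{\Lambda_i}\le b_i$, choose $(\mathcal M_i,\vartheta^i)$ whose optimal value is within $1/N$ of the supremum.
3. Play $\pi_i=\pi_{\mathcal M_i}$ and observe the return $Y_i$.
4. Set $X_i=X_{\mathcal M_i}$ and $Z_i=Y_i-J_{\mathcal M_i}(\pi_i)+\langle X_i,\vartheta^i\rangle$.

If step 2 is infeasible, play $\bar\pi$ and set $X_i=0$, $Z_i=0$.

## 4 Minimax Regret Analysis

All proofs are in the appendices.

### 4.1 The Complexity Measure and Its Role

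**Definition 4.1 (Amplified dimension).** For $m\ge0$, let

$$
d_m=\max\Big\{k\in\{1,\dots,D\}:\ \frac{k^2}{N}\le\Big(\frac Ck\Big)^m\tau(k)\Big\}.
$$

The left side is the squared accuracy that $N$ episodes achieve in a $k$-dimensional linear bandit. The right side is the squared size of a $k$-dimensional shift after $m$ applications of Lemma 2.5. The value $k=1$ always qualifies, and $d_0\le d_1\le\dots\le D$.

Widths carry the same information as the maximal information gain $\Gamma(T)=\max_{x_1,\dots,x_T}\log\det\big(I+\sum_i\tilde\phi_h(x_i)\tilde\phi_h(x_i)^\top\big)$:

$$
\Gamma(T)\le j\log(1+T)+T\,w_j(\tilde\phi_h)^2,\qquad w_{\lfloor\Gamma(T)\rfloor}(\tilde\phi_h)^2\le 2e\,\Gamma(T)/T. \tag{5}
$$

Up to logarithms, information gain $T^\beta$ with $0<\beta<1$ thus corresponds to $\tau(k)=k^{1-1/\beta}$.

### 4.2 Main Regret Theorem

**Theorem 4.2.** Let $1\le m\le H$ and $\iota=m\log(2C)+\log(2NH)$. There is a universal constant $c_0$ for which the following hold.

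**(a) Lower bound.** Suppose that $m=1$, or that $m\ge2$ and

$$
\log n\le\frac{H\chi}{m-1}-3\sqrt{\frac{H\chi}{m-1}}-\log(50m). \tag{6}
$$

Then

$$\mathfrak R\ge\tfrac1{256}\min\{N,\ d_m\sqrt N\}.$$

In the hard instances only the first action matters, and the coordinates of $\tilde\phi_h$ lie in $\mathcal K_h$. For $m=1$, the two tasks have identical dynamics.

**(b) Upper bound.** Suppose that

$$
\log n\ge\frac{H\chi}{m}+c_0\Big(\sqrt{\frac{\iota H\chi}{m}}+\iota\Big). \tag{7}
$$

Then on every instance, Algorithm 1 has regret at most

$$c_0H^3\iota\,\min\{N,\ d_m\sqrt N\}.$$

**(c) Complete instances.** Over complete instances, both bounds hold with $d_0$ in place of $d_m$. The lower bound holds for every $n$, and the upper bound holds under (7).

**Corollary 4.3 (Staircase).** Fix a non-integer $t>0$ and let $m=\lceil t\rceil$. There is a constant $A_t$ such that, if $H\chi\ge A_t\log(2NHC)$ and $n=\lceil e^{H\chi/t}\rceil$, then

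$$
\tfrac1{256}\ \le\ \frac{\mathfrak R}{\min\{N,d_m\sqrt N\}}\ \le\ c_0H^3\iota .
$$

Indeed, $m-1<t<m$, so (7) and, for $m\ge2$, (6) hold once $A_t$ is large. For fixed $\chi>0$ and $C$ polynomial in $N$, a horizon $H=O(\log N)$ meets the condition. The source size is then polynomial in $N$, and the bounds agree up to logarithms.

### 4.3 Comparison and Regimes

We work in the setting of Corollary 4.3 and suppress factors of $H$ and $\iota$.

*Polynomial information gain.* For $\tau(k)=k^{1-1/\beta}$,

$$
d_m\asymp\min\Big\{D,\ (NC^m)^{1/(m+1+1/\beta)}\Big\}.
$$

For $m=0$ and large $D$, the regret is $N^{1/2+\beta/(1+\beta)}$, the kernel-bandit rate of Whitehouse et al. (2023). We include part (c) only as this benchmark. The choice $\beta=1/5$ and $C=D=\sqrt N$ gives:

| Model | $t\approx H\chi/\log n$ | Minimax regret |
|---|---|---|
| Complete | any fixed $t$ | $N^{2/3}$ |
| All-policy realizable | $t<1$ | $N^{5/7}$ |
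| All-policy realizable | $1<t<2$ | $N^{3/4}$ |
| All-policy realizable | $m-1<t<m$ | $N^{(m+4)/(m+6)}$ |

The second row persists for arbitrarily large $n$. It already exceeds $\Gamma(N)\sqrt N\approx N^{7/10}$, the information-gain part of the exploration term of Chen et al.

*Negligible information gain.* For $\tau\equiv1/N$, the shift is at most $N^{-1/2}$ everywhere and $\Gamma(N)\le1$. Complete instances have regret $\sqrt N$. Without completeness, and with $C=D\le\sqrt N$, the minimax regret is $D^{m/(m+2)}\sqrt N$.

*Finite rank.* If $\tau(k)=0$ for $k>d$, then $d_m\le d$ for every $m$. A guarantee in terms of the rank of the shift therefore survives, with only logarithmic dependence on $C$.

### 4.4 Realizability of Optimal Values Alone

Even the guarantee in terms of rank needs realizability for more than the optimal policy.

**Proposition 4.4.** Weaken Assumption 2.2 to $Q^\star_h\in\mathcal K_h$. For every $N$ there is a family of instances with $H=3$, $\chi=\log 2$, $D=2N+2$, $C=12D^3$ and a shift of rank one, on which every learner has worst-case regret at least $N/2$, for every $n$.

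With the same parameters and Assumption 2.2 in force, Theorem 4.2(b) gives regret $O(\sqrt N\log(2N))$ from polynomially many source trajectories.

## 5 Conclusion

Under completeness, the online learner pays for the spectrum of the shift. Under all-policy realizability, it pays for that spectrum amplified once for each block of the horizon that importance weights can span. Under realizability of $Q^\star$ alone, even rank one gives no protection.

We have not determined the power of $H$, or the regret in the windows between consecutive steps of the staircase. For logs too small to satisfy (7) for any $m$, we have only the lower bound. Algorithm 1 is not computationally efficient, and it uses the exact ratio and the logging policy.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Chai, Chen, Fan (2025). Deep transfer Q-learning for offline non-stationary reinforcement learning. arXiv:2501.04870.
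- Chatterjee, Diaconis (2018). The sample size required in importance sampling. Ann. Appl. Probab.
- Chen, Zhang, Chai, Yan (2026). One-step Bellman alignment enables provably efficient transfer in online RL. arXiv:2601.21924.
- Dani, Hayes, Kakade (2008). Stochastic linear optimization under bandit feedback. COLT.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
- Jia, Rakhlin, Sekhari, Wei (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
- Kane, Liu, Lovett, Mahajan (2022). Computational-statistical gaps in reinforcement learning. COLT.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Li, Zhang (2026). Provably efficient offline-to-online value adaptation with general function approximation. arXiv:2604.13966.
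- Precup, Sutton, Singh (2000). Eligibility traces for off-policy policy evaluation. ICML.
- Qu, Shi, Panaganti, You, Wierman (2025). Hybrid transfer reinforcement learning: provable sample efficiency from shifted-dynamics data. AISTATS.
- Robins (2004). Optimal structural nested models for optimal sequential decisions. Proc. Second Seattle Symposium in Biostatistics.
- Smale, Zhou (2007). Learning theory estimates via integral operators and their approximations. Constr. Approx.
- Tkachuk, Weisz, Szepesvári (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.
- Wang, Foster, Kakade (2021). What are the statistical limits of offline RL with linear function approximation? ICLR.
- Weisz, György, Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS.
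- Whitehouse, Wu, Ramdas (2023). On the sublinear regret of GP-UCB. NeurIPS.
- Wu, Zheng, Zuo, Xu, Kong (2026). A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207.
- Zhang, Sinclair (2026). Offline-online reinforcement learning for linear mixture MDPs. arXiv:2604.11994.
- Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

## Appendix A: Technical Lemmas

We use three published facts.

**(F1)** (Smale and Zhou, 2007, Lemma 2.) Let $\xi$ be a Hilbert-space random variable with $\|\xi\|\le a$ and $\mathbb E\|\xi\|^2\le v$. With probability at least $1-2e^{-\ell}$, the mean of $n$ independent copies is within $2a\ell/n+\sqrt{2v\ell/n}$ of $\mathbb E\xi$.

**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $X_j$ be predictable, let $\xi_j$ be conditionally centered and $H$-sub-Gaussian, and let $\Lambda_i=\lambda I+\sum_{j<i}X_jX_j^\top$. With probability at least $1-\delta$, for all $i$,
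$$\Big\|\sum_{j<i}X_j\xi_j\Big\|^2_{\Lambda_i^{-1}}\le H^2\big(\log\det(\Lambda_i/\lambda)+2\log(1/\delta)\big).$$

**(F3)** (Ibid., Lemma 11.) For any sequence, $\sum_{i\le N}\min\{1,\|X_i\|^2_{\Lambda_i^{-1}}\}\le2\log\det(\Lambda_{N+1}/\lambda)$.

**Lemma A.1.** Let $\omega=dP/dP'\le2$ and $\mathrm{KL}(P\|P')\le\chi$. Then $\mathbb E_P\log^2\omega\le4\chi$, and $\mathbb E_P\,\omega^\theta\le1+\theta(1+3\theta)\chi$ for $0<\theta\le1$.

*Proof.* Let $u(z)=z\log z-z+1$, so that $u''(z)=1/z$ and $\mathbb E_{P'}u(\omega)\le\chi$. The functions $u$, $z\log^2z$ and $z^{1+\theta}-1-(1+\theta)(z-1)$ vanish at $1$ together with their first derivatives. On $(0,2]$, the last two have second derivatives

$$\frac{2+2\log z}{z}\le\frac4z,\qquad \frac{\theta(1+\theta)z^\theta}{z}\le\frac{\theta(1+3\theta)}z,$$

where we used $2^\theta\le1+\theta$. They are therefore at most $4u$ and $\theta(1+3\theta)u$ on $[0,2]$. Take expectations under $P'$. ∎

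**Proof of Lemma 2.5.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E_{\mu_h}\psi\psi^\top$. We have $\sum_{i>j}\lambda_i\le w_j(\psi)^2$, so $\lambda_{j+k+1}\le w_j(\psi)^2/k$. Let $U$ be spanned by the top $j+k$ eigenvectors. For every unit vector $v\perp U$ and every $x$, coverage gives

$$\langle\Pi_h\psi(x),v\rangle^2\le C\,\mathbb E_{\mu_h}\big(\Pi_h\langle\psi,v\rangle\big)^2\le C\,\mathbb E_{\mu_h}\langle\psi,v\rangle^2\le C\lambda_{j+k+1}.\qquad∎$$

**Proof of Lemma 2.6.** Let $s\in\mathcal S_t$ be active, with $Q^{\mathcal M,\pi}_t(s,a)\ne Q^{\mathcal M,\pi}_t(s,a')$. Consider two policies that follow $\bar\pi$ before stage $t$ and $\pi$ from stage $t$ on, except that at $s$ one plays $a$ and the other plays $a'$. At any stage $h<t$, their action values differ by a nonzero multiple of $x\mapsto\mathbb P^{\mathcal M,\bar\pi}(s_t=s\mid x_h=x)$. This function therefore lies in $\mathcal K_h$. By (1), $F^{\mathcal M}_h[g]$ is $Q^{\mathcal M,\bar\pi}_h$ plus a linear combination of such functions. ∎

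**Proof of (5).** The top $j$ eigenvalues of the design matrix are each at most $T$, and the rest sum to at most $Tw_j^2$. This gives the first inequality.

For the second, choose each $x_i$ to maximize $\|\tilde\phi_h(x)\|_{\Lambda_i^{-1}}$, with $\lambda=1$. By (F3), $\max_x\|\tilde\phi_h(x)\|^2_{\Lambda_{T+1}^{-1}}\le2\Gamma(T)/T$. At most $\Gamma(T)$ eigenvalues of $\Lambda_{T+1}$ exceed $e$. Take $U$ to be the span of their eigenvectors. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 4.2

**Parameters.** Put

$$
k=\max\Big\{1,\Big\lfloor\tfrac18\min\{d_m,\sqrt N\}\Big\rfloor\Big\},\qquad \alpha=\sqrt{\frac{C}{8k}},\qquad \epsilon=\frac{k}{4\sqrt N}.
$$

Then $\alpha\ge1$, $\epsilon\le1/4$ and $k\ge\min\{d_m,\sqrt N\}/16$. Moreover,

$$\alpha^{2m}\tau(k)\ge k^2/N\ge\epsilon^2. \tag{8}$$

For $k=1$ this follows from $\tau(1)\ge1/N$. Otherwise $8k\le d_m$, so $\alpha^{2m}\tau(k)\ge(C/d_m)^m\tau(d_m)\ge d_m^2/N$.

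**An event that the source rarely sees.** This step is needed only for $m\ge2$. Let $\mathsf q$ be uniform on $\{\pm1\}$. Let $\mathsf p(\pm1)=(1\pm\eta)/2$, with $\eta\in[0,1]$ chosen so that $\mathrm{KL}(\mathsf p\|\mathsf q)=\chi$.

Set $L=\lfloor(H-2)/(m-1)\rfloor-1$ and $y=H\chi/(m-1)$. Then $y-3\le L\chi\le y$. Condition (6) forces $y>9$, so $L\ge1$. Define

$$
E=\Big\{z\in\{\pm1\}^L:\ \log\frac{\mathsf p^L(z)}{\mathsf q^L(z)}\ge L\chi-\sqrt{8L\chi}\Big\}.
$$

Under $\mathsf p^L$, the log-ratio has mean $L\chi$ and, by Lemma A.1, variance at most $4L\chi$. Chebyshev's inequality and (6) give

$$
\mathsf p^L(E)\ge\tfrac12,\qquad \mathsf q^L(E)\le e^{-L\chi+\sqrt{8L\chi}}\le e^{3-y+3\sqrt y}\le\frac1{2mn}. \tag{9}
$$

**The instances.** They are indexed by $\sigma\in\{\pm1\}^k$. Given $u\in\{\pm1\}^k$, a *payment of level $j$* is a $\pm1$ reward with mean $\epsilon\alpha^{-j}\langle u,\sigma\rangle/k$, followed by a move to an absorbing sink. All other rewards are zero. After stage 1, all actions have the same effect.

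- At stage 1 the actions are $(u,\mathrm{direct})$ and $(u,\mathrm{logged})$. The first gives a payment of level $0$. The second moves to the state $(u,1,\varnothing)$.
- From $(u,j,z)$ with $j<m$ and $z$ of length less than $L$, one symbol is appended to $z$. It is drawn from $\mathsf p$ in the target and from $\mathsf q$ in the source.
- At $(u,j,z)$ with $j<m$ and $z$ of length $L$, there is a payment of level $j$ if $z\in E$. Otherwise the state moves to $(u,j+1,\varnothing)$.
- At the final state $(u,m,\varnothing)$, the target gives a payment of level $m$. The source gives a fair $\pm1$ reward and moves to the sink.

The final state occurs at stage $2+(m-1)(L+1)\le H$, which is stage 2 when $m=1$. The logging policy plays $(u,\mathrm{logged})$ with $u$ uniform.

**Verification.** The ratio takes values in $\{1-\eta,1,1+\eta\}$ and satisfies Assumption 2.1.

The shift is nonzero only at final states. Put $\tilde\phi=\sqrt{\tau(k)/k}\;u$ there and $\tilde\phi=0$ elsewhere. The shift parameter is $\epsilon\alpha^{-m}\sigma/\sqrt{k\tau(k)}$, whose norm is at most $1$ by (8). We have $w_{i-1}^2\le\tau(k)\le\tau(i)$ for $i\le k$, and $w_{i-1}=0$ for $i>k$. Assumption 2.4 follows.

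Every policy has target action values $Q_h(x)=\epsilon\,v(x)\langle u,\sigma\rangle/k$, where $v$ depends on neither $u$ nor $\sigma$ and vanishes at the sink. So Assumption 2.2 holds with

$$\mathcal K_h=\{x\mapsto v(x)\langle u,c\rangle:\ c\in\mathbb R^k\}.$$

These spaces also contain the coordinates of $\tilde\phi_h$.

For coverage, write $v_j=v(u,j,\varnothing)$. Then $v_m=\alpha^{-m}$ and $v_j=\mathsf p^L(E)\alpha^{-j}+(1-\mathsf p^L(E))v_{j+1}$. By (9), $v_j\in[\alpha^{-j}/2,\alpha^{-j}]$. For $j<m$, each $v(u,j,z)$ is a convex combination of $\alpha^{-j}$ and $v_{j+1}$. At stage 1, $v\in\{1,v_1\}$.

Thus at any stage up to the final one, the nonzero values of $v$ satisfy $v_{\max}\le2\alpha v_{\min}$. By (9), a source trajectory avoids the sink through that stage with probability at least $1/2$, independently of $u$. For $f=v\langle u,c\rangle$ we obtain

$$\|f\|_\infty^2\le v_{\max}^2\,k\|c\|^2,\qquad \mathbb E_{\mu_h}f^2\ge\tfrac12v_{\min}^2\|c\|^2.$$

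Assumption 2.3 therefore holds with constant $8\alpha^2k=C$. At later stages $\mathcal K_h=\{0\}$. None of $\omega$, $\bar\pi$, $\mathcal K_h$ and $\tilde\phi_h$ depends on $\sigma$.

**Regret.** We use the coordinatewise testing argument familiar from linear bandits (Dani et al., 2008). Flipping one coordinate of $\sigma$ changes the mean of a payment by at most $2\epsilon/k=1/(2\sqrt N)$. Two $\pm1$ variables with means $a,b\in[-1/4,1/4]$ have KL divergence at most $(a-b)^2/(1-b^2)$. Each payment thus contributes at most $4/(15N)$.

Only payments have laws that depend on $\sigma$. The target episodes contain $N$ of them. By (9), the logs contain at most $1/2$ in expectation. By the chain rule, the laws of the entire history under two neighboring sign vectors have KL divergence at most $2/5$. By Pinsker's inequality, their total variation distance is below $1/2$.

Hence, for uniform $\sigma$, each coordinate of the vector $u$ played in any episode differs from that of $\sigma$ with probability at least $1/4$. The optimal value is $\epsilon$, and an episode that plays $u$ loses at least

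$$\epsilon\big(1-\max\{0,\langle u,\sigma\rangle/k\}\big)\ \ge\ \frac\epsilon k\,\#\{l:u_l\ne\sigma_l\}.$$

The average regret is at least $N\epsilon/4=k\sqrt N/16$, which proves part (a).

For the lower bound in part (c), take $m=0$ in the definition of $k$, so that (8) still holds. Action $u$ at stage 1 gives a payment of level $0$ in the target and a fair $\pm1$ reward in the source. The logging policy is uniform, and $\tilde\phi_1=\sqrt{\tau(k)/k}\,u$. Let $\mathcal K_1$ be the affine functions of $u$, and let the later spaces be the constants. These instances are complete, with dimension and coverage constant $k+1\le D$. The logs do not depend on $\sigma$, and the same testing argument applies. ∎

## Appendix C: Proof of the Upper Bounds in Theorem 4.2

### C.1 Accuracy of Stage I

Put $L=\lceil H/m\rceil$ and

$$
B=4H^3C^{m/2},\qquad p=\frac{\zeta}{6B(4C)^m},\qquad \ell=\log\big(2NH(|\mathcal G|+3)\big),
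$$
$$
\theta=\min\big\{1,\sqrt{\iota/(L\chi)}\big\},\qquad \log W=(1+3\theta)L\chi+\theta^{-1}\log(1/p),
$$

with $\theta=1$ if $\chi=0$. Since $|\mathcal G|\le(3H/\zeta)^{2DH}$ and $D\le C$, both $\log(1/p)$ and $\log\ell$ are $O(\iota)$. Also $L\chi\le H\chi/m+1$. For large enough $c_0$, condition (7) therefore implies

$$n\ge W\ell/p^2. \tag{10}$$

Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to trajectories with target transitions, policy $\bar\pi$ and source rewards. Given $x_h$, the weight $\rho_h$ is the likelihood ratio of $\bar{\mathbb P}$ to the source law on the segment from $x_h$ to $x_{h^+}$. Lemma A.1, applied at each step, and Markov's inequality give

$$\bar{\mathbb P}(\rho_h>W\mid x_h)\le W^{-\theta}e^{\theta(1+3\theta)L\chi}=p. \tag{11}$$

The population version of (2) is $T_{H+1}[y]=0$ and

$$
T_h[y]=\Pi_h\,\bar{\mathbb E}[S_h\mid x_h=\cdot\,],\qquad S_h=\sum_{t=h}^{h^+-1}y_t+T_{h^+}[y](x_{h^+}).
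$$

**Lemma C.1.** With probability at least $1-1/N$, we have $\max_{h,x}\|\widehat T_h[y](x)-T_h[y](x)\|\le\zeta$ for $y=\tilde\phi$ and for all $y=y^{\vartheta^\star,g}$ with $g\in\mathcal G$. On this event, $(\mathcal M^{(0)},\vartheta^\star)$ is consistent.

*Proof.* All these labels satisfy $\|y_t\|\le4H$. Each projection multiplies the sup norm by at most $\sqrt C$. Hence $\|S_h\|\le B$ and $\|T_h[y]\|\le B$ everywhere.

Fix $h$, and let $\phi$ list an orthonormal basis of $\mathcal K_h$ in $L^2(\mu_h)$. Coverage says that $\|\phi(x)\|^2\le C$. Write $\mathbb E_n$ for the average over the logs, and define

$$\xi=\phi(x_h)\otimes\big(\bar\rho_hS_h-T_h[y](x_h)\big).$$

With $\rho_h$ in place of $\bar\rho_h$, its mean would be zero. So (11) gives $\|\mathbb E\xi\|\le\sqrt CBp$ in Frobenius norm. Also $\|\xi\|\le2\sqrt CBW$. Since $\mathbb E\bar\rho_h\le1$ and $\mathbb E\bar\rho_h^2\le W$, we have $\mathbb E\|\xi\|^2\le4CB^2W$.

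Apply (F1) and (10) to $\xi$, to $\phi\phi^\top$ and to $\bar\rho_h$. A union bound over $H(|\mathcal G|+3)$ events shows that, with probability at least $1-1/N$, for all stages and labels,

$$\|\mathbb E_n\xi\|\le8\sqrt CBp,\qquad \mathbb E_n\phi\phi^\top\succeq I/2,\qquad \mathbb E_n\bar\rho_h\le2.$$

On this event $\|\widehat\Pi_h[Y](x)\|\le2\sqrt C\,\|\mathbb E_n[\phi(x_h)\otimes Y]\|$ for every label $Y$. The error $e_h=\widehat T_h[y]-T_h[y]$ satisfies

$$e_h=\widehat\Pi_h\big[\bar\rho_h\,e_{h^+}(x_{h^+})\big]+\widehat\Pi_h\big[\bar\rho_hS_h-T_h[y](x_h)\big].$$

Therefore $\|e_h\|_\infty\le4C\|e_{h^+}\|_\infty+16CBp$. Iterating over at most $m$ blocks gives $\|e_h\|_\infty\le6Bp(4C)^m=\zeta$.

If $g$ is supported on the active states of the target, Lemma 2.6 and backward induction give $T_h[y^{\vartheta^\star,g}]=F_h^{\mathcal M^{(0)}}[g]$. This proves (4) for the true pair. ∎

### C.2 Proof of Lemma 3.1

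Write $\pi=\pi_{\mathcal M}=\pi^f$ and $\partial=\partial^\pi$. Let $Q_h$ be the action values of $\pi$ in the *true* target. Choose $f'_h\in\mathcal N_h$ within $\zeta$ of $Q_h$, and define $g$ by (3). Then $|g_h-\partial Q_h|\le4\zeta$.

Suppose $g_h(s)\ne0$. Then $\partial Q_h(s)\ne0$, so $s$ is active in the target. Also $\pi$ differs from $\bar\pi$ at $s$, so $f_h(s,\cdot)$ has range greater than $2\zeta$. The optimal action values of $\mathcal M$ are then nonconstant at $s$, so $s$ is active in $\mathcal M$.

Thus (4) applies to both models with the same $g$. Write $F_h=F_h^{\mathcal M}[g]$. By linearity of $\widehat T$,

$$\big\|F_h-F_h^{\mathcal M^{(0)}}[g]-\langle\psi_h,\vartheta-\vartheta^\star\rangle\big\|_\infty\le2\zeta.$$

The Bellman equation for $\pi$ says that $F_h^{\mathcal M^{(0)}}[\partial Q]=Q_h$. Hence $\|F_h^{\mathcal M^{(0)}}[g]-Q_h\|_\infty\le4(H-1)\zeta$, and

$$\big\|F_h-Q_h-\langle\psi_h,\vartheta-\vartheta^\star\rangle\big\|_\infty\le4H\zeta. \tag{12}$$

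Now solve (1) for $R_h$ and sum along a trajectory of $\pi$ in $\mathcal M$. This gives

$$J_{\mathcal M}(\pi)=F_1(s_1,\pi)+\sum_{h=2}^H\mathbb E^{\mathcal M,\pi}\big[\partial F_h(s_h)-g_h(s_h)\big].$$

Substitute (12), and use $Q_1(s_1,\pi)=J(\pi)$ and $|g_h-\partial Q_h|\le4\zeta$. The right side becomes $J(\pi)+\langle X_{\mathcal M},\vartheta-\vartheta^\star\rangle$, with error at most

$$4H\zeta+(H-1)(8H+4)\zeta\le8H^2\zeta=1/N.\qquad∎$$

### C.3 Widths of the Amplified Features

Put $k=\min\{d_m+1,D\}\le2d_m$ and $\lambda=H^2k$.

**Lemma C.2.** On the event of Lemma C.1, $w_{2Hk}(\psi_h)\le2Hk/\sqrt N$ for all $h$.

*Proof.* Let $\bar\psi_h=T_h[\tilde\phi]$. Since $\|\psi_h-\bar\psi_h\|_\infty\le\zeta$, it suffices to show $w_{2Hk}(\bar\psi_h)\le Hk/\sqrt N$. If $k=D$, this width is zero, because the coordinates of $\bar\psi_h$ lie in $\mathcal K_h$. Otherwise $k=d_m+1$, so $(C/k)^m\tau(k)<k^2/N$.

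Widths satisfy $w_{i+j}(\psi+\psi')\le w_i(\psi)+w_j(\psi')$. Conditional expectations do not increase them, since distance to a subspace is convex. Suppose $h$ lies in the $j$-th block from the end. These facts, Lemma 2.5 and $k\le C$ give, by induction on $j$,

$$w_{(H-h+1+j)k}(\bar\psi_h)\le(H-h+1)\,(C/k)^{j/2}\sqrt{\tau(k)}.$$

In the inductive step, each of the $h^+-h$ new reward terms uses at most $k$ dimensions, and the projection uses $k$ more. Since $j\le m\le H$, the claim follows. ∎

On a complete instance, every projection defining $\bar\psi_h$ acts as the identity. The factors $C/k$ disappear, and the lemma holds with $k=\min\{d_0+1,D\}$. With this $k$, the next subsection also proves the upper bound in part (c).

### C.4 The Regret Bound

Condition on logs in the event of Lemma C.1. Let $U$ be the sum of the $H$ subspaces from Lemma C.2, so that $\dim U\le2H^2k$. Each $X_i$ is a linear combination of vectors $\psi_h(x)$ with total absolute weight at most $2H$. Therefore

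$$\operatorname{dist}(X_i,U)\le4H^2k/\sqrt N,\qquad \|X_i\|\le2H(B+1).$$

The eigenvalues of $\sum_iX_iX_i^\top$ beyond the first $2H^2k$ thus sum to at most $16H^4k^2$. It follows that

$$
\log\det(\Lambda_{N+1}/\lambda)\le\gamma:=2H^2k\log\big(1+4N(B+1)^2\big)+16H^2k=O(H^2k\iota).
$$

In particular, $b_i\le b$ for a deterministic $b$ with $H\le b=O(H^2\sqrt{k\iota})$.

By Lemma 3.1, whenever step 2 is feasible,

$$Z_i=\langle X_i,\vartheta^\star\rangle+\xi_i+\varepsilon_i,\qquad \xi_i=Y_i-J(\pi_i),\qquad|\varepsilon_i|\le1/N.$$

The noise $\xi_i$ is conditionally centered and $H$-sub-Gaussian. We also have $\|\vartheta^\star\|\le\sqrt H$ and $\|\sum_{j<i}X_j\varepsilon_j\|_{\Lambda_i^{-1}}\le(\sum_j\varepsilon_j^2)^{1/2}\le1$. By (F2), with probability at least $1-1/N$, the bound $\|\vartheta^\star-\hat\vartheta_i\|_{\Lambda_i}\le b_i$ holds for every $i$. The true pair is then always available in step 2.

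In the model $\mathcal M_i$, the policy $\pi_i$ has optimality gap at most $4\zeta$ at each state. It is therefore within $4H\zeta\le1/N$ of optimal there. Optimism and Lemma 3.1 give

$$J^\star-J(\pi_i)\le J_{\mathcal M_i}(\pi_i)-J(\pi_i)+\frac2N\le2b\,\|X_i\|_{\Lambda_i^{-1}}+\frac3N.$$

The left side is also at most $2H\le2b$. By Cauchy–Schwarz and (F3), the total regret is at most

$$2b\sqrt{2N\gamma}+3=O(H^3\iota\,k\sqrt N).$$

The two failure events add at most $4H$ to the expected regret. Together with $k\le2d_m$ and the trivial bound $2HN$, this proves part (b). ∎

## Appendix D: Proof of Proposition 4.4

Let $K=2N$, so that $D=K+2$. The actions are $0,\dots,K$, and the instances are indexed by $j^\star\in\{1,\dots,K\}$.

- At stage 1, whatever the action, the target moves to a state $o$. The source moves to $o$ with probability $1/2$, and otherwise to a uniformly chosen state among $c_0,\dots,c_{K+1}$.
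- At stage 2, action $j$ at $o$ pays $\mathbf 1\{j=j^\star\}$ in both tasks and leads to a sink. The state $c_i$ pays nothing and leads to $c_i'$.
- At stage 3, action $1$ at $c_i'$ has mean reward $-i/(K+1)$ in the source and $(j^\star-i)/(K+1)$ in the target. All other rewards are zero.

The logging policy plays $0$ at $o$ and $1$ elsewhere. The ratio lies in $\{0,1,2\}$, and the KL divergence is at most $\log2$. The shift is $j^\star/(K+1)$ times the indicator of $\{(c_i',1)\}_i$, so it has rank one.

Let $\mathcal K_1$ be the constants, and let $\mathcal K_3$ be the functions supported on $\{(c'_i,1)\}_i$. Let $\mathcal K_2$ consist of the functions

$$
f(c_i,\cdot)=z_i,\qquad f(o,0)=0,\qquad f(o,j)=(K+1)(z_{j-1}-2z_j+z_{j+1})\quad(1\le j\le K),
$$

for $z\in\mathbb R^{K+2}$. We have $Q^\star_2(c_i,\cdot)=\max\{j^\star-i,0\}/(K+1)$. The second difference of this sequence at $j$ is $\mathbf 1\{j=j^\star\}/(K+1)$. Hence $Q^\star_h\in\mathcal K_h$ at all three stages.

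At stage 2, $\|f\|_\infty^2\le6(K+1)^2\|z\|^2$ and $\mathbb E_{\mu_2}f^2=\|z\|^2/(2D)$. The coverage constants at stages 1 and 3 are $1$ and $2D$. So $C=12D^3$ suffices.

The law of the logs does not depend on $j^\star$, and the target never visits any $c_i$. Until the learner plays $j^\star$ at $o$, it sees only zero rewards. For uniform $j^\star$, it finds that action within $N$ episodes with probability at most $N/K=1/2$. Its average regret is therefore at least $N/2$. ∎
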